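# Two-Way Fixed Effects with Sampled Data: A Logarithmic Minimax Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a random sample reveals the two-way fixed effects estimand of a finite population, when treatment is the product of two independent cluster-level draws with common probabilities, outcomes are bounded, and treatment retains variation after the fixed effects are removed. If no cluster holds more than a fraction $1/n$ of the population, a census gives error of order $n^{-1/2}$, but under Bernoulli sampling of units or clusters at any fixed rate below one, with the clusters of unsampled units unobserved, the minimax error is of exact order $1/\log n$. The lower bound holds for connected populations with at most five units per cluster, and the upper bound allows unbalanced and unbounded clusters. A small spectral gap $\gamma$ restores a polynomial rate, whose exponent is of exact order $\sqrt\gamma$.

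**Keywords**: *Finite population inference; Two-way fixed effects; Cluster sampling; Minimax rate; Spectral gap; Random spanning trees*

**JEL classification**: *C13, C21, C23*

## 1 Introduction

Empirical researchers often run a fixed effects regression on a random extract of a larger data set and read the coefficient as an estimate of what the full data would have given. For regressions with a fixed number of parameters, this reading is justified. Xu and Yap (2024) prove it for M-estimators under two-way cluster sampling and two-way cluster assignment: sampling changes the variance and leaves the estimand alone. They also derive estimands for one-way and two-way fixed effects (TWFE) regressions, but only when the whole population is observed. They leave fixed effects with sampling as an open problem.

We show that their theory cannot be extended to the TWFE estimand at the usual rate, whatever estimator is used. We keep their sampling scheme, with fixed probabilities, and their assignment mechanism, in which a unit is treated when both of its clusters are selected. We consider populations with bounded outcomes and nondegenerate residual treatment variation in which no cluster holds more than a fraction $1/n$ of the units. With a census, least squares has error of order $n^{-1/2}$. If any sampling probability is below one and the clusters of unsampled units are unobserved, the smallest worst-case mean absolute error is of order $1/\log n$.

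The rate depends on how well the clusters are linked. Let $\mathcal R(n,\gamma)$ be the minimax error when the graph of clusters also has spectral gap at least $\gamma$. For large $n$ and uniformly in $0\le\gamma\le 1/1040$, we prove
$$
\frac{n^{-a_1\sqrt\gamma}}{C_1\log n}\;\le\;\mathcal R(n,\gamma)\;\le\;\frac{C_2\,n^{-a_2\sqrt\gamma}}{\log n},
$$
with positive constants that do not depend on $n$ or $\gamma$. Thus a gap bounded away from zero does not by itself deliver the parametric rate. The logarithmic barrier comes from the second set of fixed effects: on the same populations, the one-way estimand can be estimated at a polynomial rate without any gap.

Our results relate to three strands of literature. The first is design-based inference (Abadie et al., 2020, 2023; Xu and Yap, 2024). Recent work on two-way designs improves variance estimation (Yap, 2026; Tian et al., 2026), whereas the obstacle here concerns the estimand itself.

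The second is the study of fixed effects regressions. Their estimands are known to be weighted sums of treatment effects (de Chaisemartin and D'Haultfœuille, 2020; Athey and Imbens, 2022). Jochmans and Weidner (2019) relate the precision of estimated fixed effects to the spectral gap of an observed network, and Chandrasekhar and Lewis (2016) study biases caused by sampling a network. We give a limit that applies to every correction for sampling.

The third, and the closest technically, is estimation from sampled graphs and urns (Klusowski and Wu, 2020; Polyanskiy and Wu, 2021). Klusowski and Wu compare one long cycle with two shorter ones to obtain a $1/\log$ lower bound for the normalized number of connected components, with an argument for vertex sampling rates below one half. Their optimal estimators are for chordal graphs. Our construction starts from their comparison, but our populations are connected, have a prescribed gap, and remain indistinguishable at every fixed sampling rate below one. Our upper bound covers general weighted bipartite graphs. It rests on an inequality between least squares and ridge leverages (Proposition 3.1) that we have not found elsewhere.

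## 2 Limits on Estimating the TWFE Estimand

### 2.1 Setup

A population consists of $M$ units. Unit $i$ belongs to cluster $g(i)$ on dimension $G$ and cluster $h(i)$ on dimension $H$, and has nonstochastic potential outcomes $y_i(0),y_i(1)\in[-1,1]$. Write $\tau_i=y_i(1)-y_i(0)$. A generic cluster on either dimension is $v$, with size $M_v\ge1$. The cell of unit $i$ is $c(i)=(g(i),h(i))$, and cell $c$ contains $m_c$ units. The *layout* is the bipartite graph whose vertices are clusters and whose edges are units.

**Assumption 1.** *Unit $i$ is sampled when $R_i:=U_{g(i)}U_{h(i)}U_i=1$. The coins $U_g,U_h,U_i$ are independent Bernoulli variables with fixed, known probabilities $\rho_g,\rho_h,\rho_u\in(0,1]$, one for each of the three types of coin.*

**Assumption 2.** *Treatment is $X_i=A_{g(i)}B_{h(i)}$. The variables $A_g,B_h$ are independent Bernoulli variables with fixed probabilities $\mu_A,\mu_B\in(0,1)$, and they are independent of the sampling coins.*

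These are the sampling scheme and the Section 5.2 assignment mechanism of Xu and Yap (2024). The researcher observes $(i,g(i),h(i),X_i,Y_i)$ for $i\in S:=\{i:R_i=1\}$, where $Y_i=y_i(X_i)$. Let $\underline\rho=\min(\rho_g,\rho_h,\rho_u)$.

Let $Z$ be the matrix of cluster dummies on both dimensions, $P$ the projection onto its columns, and $\Pi=I-P$. The census TWFE coefficient is $X'\Pi Y/X'\Pi X$. Its estimand is
$$
\tau_{TWFE}:=\frac{\mathbb E[X'\Pi Y]}{\mathbb E[X'\Pi X]}=\frac{\sum_i w_i\tau_i}{\sum_i w_i},\qquad w_i:=1-m_{c(i)}P_{ii}\in[0,1]. \tag{1}
$$
The second equality is a short calculation (Lemma C.1). We use the exact least squares residual $\Pi X$. In a balanced layout it coincides with the double demeaning used by Xu and Yap, and (1) is then the average treatment effect (ATE), as in their Proposition 5.2.

Let $P_G$ and $P_H$ be the matrices that take cluster means on each dimension, and let $K=(P_G+P_H)/2$. The eigenvalues of $K$ lie in $[0,1]$, and $\Pi$ projects onto its null space. Its smallest nonzero eigenvalue, which we call the spectral gap, is half that of the normalized Laplacian of the layout.

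**Definition 1.** *Fix $\underline w\in(0,1/6]$. The class $\mathcal P(n,\gamma)$ contains all populations such that (i) $\max_v M_v\le M/n$; (ii) $M^{-1}\sum_i w_i\ge\underline w$; and (iii) every nonzero eigenvalue of $K$ is at least $\gamma$.*

Condition (i) with $n\to\infty$ is equivalent to Assumption 4 of Xu and Yap. Condition (ii) keeps the denominator of (1) from degenerating. Condition (iii) is vacuous at $\gamma=0$. The minimax risk is
$$
\mathcal R(n,\gamma):=\inf_{\tilde\tau}\ \sup_{\mathcal P(n,\gamma)}\mathbb E\,|\tilde\tau-\tau_{TWFE}|,
$$
where $\tilde\tau$ ranges over all possibly randomized functions of the observed data.

### 2.2 Least Squares

Write $[x]$ for $x$ truncated to $[-2,2]$, and set ratios with a zero denominator to zero. Let $\hat\tau$ be the truncated TWFE coefficient computed on the sample. Let $w_i(S)$ and $\tau_{TWFE}(S)$ be the quantities in (1) when $S$ is treated as the population.

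**Proposition 2.1.** *Under Assumptions 1 and 2, if $\max_vM_v\le M/n$ and $\sum_{i\in S}w_i(S)>0$, then*
$$
\mathbb E\big[\,|\hat\tau-\tau_{TWFE}(S)|\ \big|\ S\big]\le\frac{C}{\sqrt n}\cdot\frac{M}{\sum_{i\in S}w_i(S)},
$$
*where $C$ depends only on $\mu_A,\mu_B$. In particular, $\mathcal R(n,0)=O(n^{-1/2})$ when $\underline\rho=1$.*

Least squares therefore estimates an average whose weights come from the sampled layout. With one unit per cell, a unit has positive weight only if it lies on a cycle, and sampling breaks long cycles more often than short ones. In Example B.1, the limit of $\hat\tau$ and the population estimand have opposite signs.

### 2.3 Lower Bound

**Theorem 2.1.** *Suppose Assumptions 1 and 2 hold with $\underline\rho<1$. There are positive constants $a_1,C_1,n_1$, depending only on $\underline\rho$, such that for all $n\ge n_1$ and $\gamma\in[0,1/1040]$,*
$$
\mathcal R(n,\gamma)\ge\frac{n^{-a_1\sqrt\gamma}}{C_1\log n}.
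$$
*The same bound applies to the worst-case expected length of any confidence interval whose coverage is at least $3/4$ throughout $\mathcal P(n,\gamma)$.*

*Both bounds remain true if the class is restricted to connected layouts with at most one unit per cell, at most five units per cluster, and $M\le20n$. They also remain true if the researcher is told all cluster sizes, all sampling coins, all $A_g$ and $B_h$, and both potential outcomes of every unit.*

**Remark 1.** The populations in the proof have $M$ proportional to $n$, so the bound at $\gamma=0$ is of order $1/\log M$. Moreover, for every $b>0$ there is a fixed $\gamma>0$ at which the rate $M^{-b}$ is unattainable.

The proof attaches many small devices to a well-connected graph. Each device contains a double ring of length of order $\log n$, which closes up either as two cycles or as one. The two possibilities give different weights. Which one occurs depends on the parity of a sequence of crossings, and a single unobserved crossing hides the parity completely.

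## 3 Proposed Estimation

We attain the logarithmic rate in two steps. We first replace $\Pi$ by a polynomial in $K$. We then recover the population moments of that polynomial by thinning the sample further and extrapolating back to a census.

The first step must control the small eigenvalues of $K$ without restricting the layout. Let $D=\operatorname{diag}(M_v)$, and for $\alpha>0$ define the ridge hat matrix $P^\alpha=Z(Z'Z+\alpha D)^{-1}Z'$.

**Proposition 3.1.** *For every layout and every $\alpha>0$,*
$$
0\le\frac1M\sum_{i=1}^M m_{c(i)}\,(P_{ii}-P^\alpha_{ii})\le\sqrt{2\alpha}.
$$

In words, a ridge penalty of size $\alpha$ on the fixed effects changes the weights in (1) by at most $\sqrt{2\alpha}$ on average, however unequal the cells are.

With $T_k$ the Chebyshev polynomial of degree $k$, define
$$
p(\lambda)=\frac{1-T_k(1-2\lambda)}{2k^2\lambda}\cdot\frac{T_k(1+2\gamma-2\lambda)}{T_k(1+2\gamma)}. \tag{2}
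$$
This is a polynomial of degree $2k-1$ with $p(0)=1$. Proposition 3.1 implies that replacing $\Pi$ by $p(K)$ changes $M^{-1}\mathbb E[X'\Pi Y]$ by at most $5e^{-k\sqrt\gamma}/k$ (Lemma C.3).

For the second step, take $s\ge1$. Retain each observed $G$ cluster, $H$ cluster and unit independently with probabilities $\rho_g^{s-1}$, $\rho_h^{s-1}$ and $\rho_u^{s-1}$. The result $S(s)$ is distributed as a sample with probabilities $(\rho_g^s,\rho_h^s,\rho_u^s)$. A census corresponds to $s=0$. Using the nodes $s_d\ge1$ and weights $\omega_d$ specified in Appendix A, let
$$
\hat N(Y)=\sum_{d=0}^q\omega_d\,X_{S(s_d)}'\,p\big(K_{S(s_d)}\big)\,Y_{S(s_d)},\qquad \tilde\tau=\big[\hat N(Y)/\hat N(X)\big]. \tag{3}
$$
Subscripts indicate that the vectors and cluster means are formed within the thinned sample. Degrading the data and then extrapolating is the idea behind SIMEX (Cook and Stefanski, 1994).

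**Theorem 3.1.** *Under Assumptions 1 and 2, there are positive constants $a_2,C_2,n_2$, depending only on the sampling probabilities, $\mu_A$, $\mu_B$ and $\underline w$, with the following property. For all $n\ge n_2$ and $\gamma\in[0,1]$, the estimator (3) with $k=\lfloor a_2\log n\rfloor$ satisfies*
$$
\sup_{\mathcal P(n,\gamma)}\mathbb E\,|\tilde\tau-\tau_{TWFE}|\le\frac{C_2\,n^{-a_2\sqrt\gamma}}{\log n}.
$$

Combining this with Theorem 2.1 gives the minimax rate.

**Corollary 3.1.** *Under Assumptions 1 and 2 with $\underline\rho<1$, $\mathcal R(n,0)\asymp1/\log n$. For fixed $\gamma\in(0,1/1040]$, every limit point of $-\log\mathcal R(n,\gamma)/\log n$ lies in $[a_2\sqrt\gamma,\ a_1\sqrt\gamma]$.*

**Remark 2.** By Markov's inequality, Theorem 3.1 yields uniformly valid confidence intervals whose length has the order of its bound. At $\gamma=0$ this order is optimal. The estimator is tuned with $n$ and $\gamma$, and its constants are large. Its purpose is to establish the rate, and we make no claim about its finite-sample performance.

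## 4 Fixed Effects in Practice

### 4.1 One-way Fixed Effects

The one-way estimand in Proposition 5.1 of Xu and Yap (2024), denoted $\tau_{OWFE}$, averages $\tau_i$ with weights proportional to $1-m_{c(i)}/M_{g(i)}$.

**Proposition 4.1.** *Under Assumptions 1 and 2, $\tau_{OWFE}$ can be estimated with mean absolute error $O(n^{-a})$ uniformly over $\mathcal P(n,0)$, where $a>0$ depends only on the sampling probabilities.*

The one-way weights involve reciprocals of unobserved cluster sizes, as in the distinct elements problem, where polynomial rates are also found (Polyanskiy and Wu, 2021).

### 4.2 A Known Layout

Suppose a sampling frame lists both clusters of every unit, so that the $w_i$ are known. With $\mu=\mu_A\mu_B$, the estimator
$$
\frac1{\sum_iw_i}\sum_i\frac{w_iR_i}{\rho_g\rho_h\rho_u}\Big(\frac{X_i}{\mu}-\frac{1-X_i}{1-\mu}\Big)Y_i
$$
is unbiased for $\tau_{TWFE}$. Its summands are bounded, and two of them are independent unless they share a cluster. Its variance is therefore $O(1/n)$ on $\mathcal P(n,0)$. A data provider can thus restore the parametric rate by releasing the normalized weights of the sampled units, although releasing cluster sizes is not enough. Setting $w_i\equiv1$ shows that the ATE is estimable at the parametric rate when only $M$ is known.

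### 4.3 Unequal Assignment Probabilities

The general framework of Xu and Yap lets assignment probabilities differ across clusters. Even consistency can then fail.

**Proposition 4.2.** *Suppose Assumption 1 holds with $\underline\rho<1$, and relax Assumption 2 to allow known cluster-specific probabilities in $\{1/2,3/4\}$. There are two sequences of populations, with two units per cluster, along which $X'\Pi X/M$ has a positive probability limit and the census TWFE coefficient converges in probability to $0$ and $1$ respectively. No estimator is consistent for this limit along both sequences.*

### 4.4 Triple Differences

Consider the triple differences regression in Section 5.5 of Xu and Yap with two periods, where each sampled unit is observed in both. The cell effects absorb $X_i$ from the sum of the two outcomes. The coefficient is therefore the TWFE coefficient from regressing the change in the outcome on $X_i$, and Theorems 2.1 and 3.1 apply with $y_i(x)$ read as the potential change.

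## 5 Conclusion

Under product assignment with common probabilities, Bernoulli sampling at any fixed rate below one moves the worst-case error for the population TWFE estimand from $O(n^{-1/2})$ to exact order $1/\log n$. A small spectral gap gives a polynomial rate with exponent of order $\sqrt\gamma$. Researchers who want parametric precision can target the ATE or the estimand of the sampled layout, or can obtain the population weights.

These are worst-case statements, and our lower bound has a small constant when the sampling probabilities are close to one. We have not determined the exact exponent for a given gap. The rate with three or more sets of fixed effects is also open.

## Appendix A. Notation and Cited Results

**Extrapolation weights.** Let $t_*=\underline\rho/2$. Choose $\eta\in(0,1)$ such that
$$
|\rho_l^s-\rho_l^{s_0}|\le t_*^2/2\quad\text{for } l\in\{g,h,u\},\ s_0\in[0,1],\ s\in\mathbb C,\ |s-s_0|\le2\eta. \tag{A.1}
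$$
Define
$$
\kappa=1-e^{-1-1/\eta},\quad \phi(z)=1+\eta\log(1-\kappa z),\quad z_*=\frac{1-e^{-1/\eta}}{\kappa},\quad \beta=\frac{1-z_*}3 .
$$
Then $z_*\in(0,1)$ and $\phi(z_*)=0$. For $|z|\le1$, we have $\operatorname{Re}\phi(z)\in[-\eta,1+\eta]$ and $|\operatorname{Im}\phi(z)|\le\eta\pi/2$, so $\phi(z)$ is within $2\eta$ of $[0,1]$. Maps of this kind are used for analytic continuation by Barvinok (2016).

Let $q=\lfloor\log n/(4\log(4e/\beta))\rfloor$, with $n$ large enough that $q\ge1$. For $d=0,\dots,q$, set
$$
z_d=-\frac{\beta d}q,\qquad s_d=\phi(z_d)\ge1,\qquad \omega_d=\prod_{d'\ne d}\frac{z_*-z_{d'}}{z_d-z_{d'}}.
$$

**Cited results.** We use four known facts.

**(F1)** If $F$ is a function of independent variables and $F^{(j)}$ is obtained by redrawing the $j$th, then $\mathbb V(F)\le\frac12\sum_j\mathbb E(F-F^{(j)})^2$. If changing the $j$th variable changes $F$ by at most $d_j$, then $\mathbb V(F)\le\frac14\sum_jd_j^2$ (Boucheron, Lugosi and Massart, 2013, Chapter 3).

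**(F2)** In a finite connected graph with positive edge conductances, draw a spanning tree with probability proportional to the product of its conductances. An edge belongs to this random tree with probability equal to its conductance times the effective resistance between its endpoints (Kirchhoff's formula; Lyons and Peres, 2016, Chapter 4).

**(F3)** Let $\mathcal G$ be a connected subnetwork of a finite connected network $\mathcal G'$. Their random spanning trees $\mathcal T$ and $\mathcal T'$ can be coupled so that every edge of $\mathcal T'$ that lies in $\mathcal G$ belongs to $\mathcal T$ (Feder and Mihail, 1992; Lyons and Peres, 2016, Chapter 10).

**(F4)** For each $j\ge0$ there is a simple, connected, 3-regular bipartite graph with $9\cdot2^j$ edges whose second largest adjacency eigenvalue is at most $2\sqrt2$. These graphs are iterated 2-lifts of $K_{3,3}$ (Marcus, Spielman and Srivastava, 2015).

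## Appendix B. Supplementary Material

**Example B.1.** Let the layout consist of $Q$ disjoint cycles of length 4 with $\tau_i=1/2$ and $Q$ disjoint cycles of even length $\ell$ with $\tau_i=-1$. Take $y_i(0)=0$. An intact cycle has total weight one and a broken cycle has weight zero, so $\tau_{TWFE}=-1/4$.

Let $\varpi=\rho_g\rho_h\rho_u^2<1$. A cycle of length $\ell$ survives sampling with probability $\varpi^{\ell/2}$. By Proposition 2.1 and the law of large numbers, as $Q\to\infty$,
$$
\hat\tau\xrightarrow{p}\frac{\varpi^2/2-\varpi^{\ell/2}}{\varpi^2+\varpi^{\ell/2}}.
$$
This limit is positive for any sufficiently large fixed $\ell$.

**Construction B.1.** Fix an even $L\ge2$ and an integer $r\ge3$, and let $\ell=rL$.

A *double ring* has clusters $\langle j,b\rangle$ and units $(j,b)$, for positions $j\in\mathbb Z/\ell\mathbb Z$ and $b\in\{+1,-1\}$. Clusters at even positions are $G$ clusters, and the others are $H$ clusters. Given signs $\varepsilon_j\in\{+1,-1\}$, unit $(j,b)$ joins $\langle j,b\rangle$ to $\langle j+1,b\varepsilon_j\rangle$. The two units $(j,\pm1)$ form *link* $j$. The *parity* of the ring is $\prod_j\varepsilon_j$. The ring consists of two cycles if the parity is $+1$ and one cycle if it is $-1$.

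Take a graph from (F4) with $E\ge4\ell$ edges as the *core*, and take $Q=\lfloor E/(4\ell)\rfloor$ double rings. For each ring and each $m=0,\dots,r-1$, choose a different $G$ cluster of the core as an *anchor*. There are enough, since $Qr\le E/8$ and the core has $E/3$ such clusters. Join each of $\langle mL,+1\rangle$ and $\langle mL,-1\rangle$ to this anchor by a new path of $L$ units, called a *spoke*. A ring together with its spokes is a *device*.

Finally, let $y_i(0)=0$ for all units. Let $y_i(1)=1$ for ring units and $y_i(1)=0$ otherwise.

## Appendix C. Proofs

### C.1 Proofs for Section 2

Let $\xi_i=(A_{g(i)}-\mu_A)(B_{h(i)}-\mu_B)$ and $\sigma^2=\mu_A(1-\mu_A)\mu_B(1-\mu_B)\le1/16$. Then $X_i-\xi_i=\mu_BA_{g(i)}+\mu_A(B_{h(i)}-\mu_B)$. By independence,
$$
X=\xi+Z\vartheta\ \text{ with }\|\vartheta\|_\infty\le1,\qquad \mathbb E[\xi_iY_j]=\sigma^2\tau_j\,1\{c(i)=c(j)\}. \tag{C.1}
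$$
Every statement about $Y$ also applies to $X$, by taking $y_i(x)=x$.

We use the following inequality repeatedly. If $N_0>0$ and $|N_1|\le2N_0$, then
$$
\big|[\hat N_1/\hat N_0]-N_1/N_0\big|\le8\,\big(|\hat N_1-N_1|+|\hat N_0-N_0|\big)/N_0. \tag{C.2}
$$
Indeed, if $|\hat N_0-N_0|>N_0/2$, the right side exceeds 4. Otherwise $\hat N_0\ge N_0/2$, and the left side is at most $(|\hat N_1-N_1|+2|\hat N_0-N_0|)/\hat N_0$.

**Lemma C.1.** *$\mathbb E[X'\Pi Y]=\sigma^2\sum_iw_i\tau_i$, and $w_i\in[0,1]$.*

**Proof:** Since $\Pi Z=0$, (C.1) gives $\mathbb E[X'\Pi Y]=\sigma^2\sum_j\tau_j\sum_{i\in c(j)}\Pi_{ij}$. Units in the same cell have the same row of $Z$, so the inner sum is $1-m_{c(j)}P_{jj}=w_j$. If $1_c$ is the indicator of $c=c(j)$, then also $w_j=1_c'\Pi1_c/m_c\in[0,1]$. ∎

**Proof of Proposition 2.1:** Condition on $S$ and form all vectors and matrices within $S$. Redrawing the assignment variable of cluster $v$ changes $X$ and $Y$ by vectors $x$ and $y$ supported on $v$, with entries bounded by 1 and 2. The change in $X'\Pi Y$ is $x'\Pi Y+y'\Pi X+x'\Pi y$. Its square is at most
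$$
3M_v\Big(\sum_{i\in v}(\Pi Y)_i^2+4\sum_{i\in v}(\Pi X)_i^2+4M_v\Big).
$$
Summing over both dimensions and applying (F1) gives $\mathbb V(X'\Pi Y\mid S)\le27M^2/n$. The same bound holds for $X'\Pi X$. Lemma C.1 and (C.2) complete the proof. ∎

**Lemma C.2.** *For every choice of signs, Construction B.1 has the following properties.*

*(1) The layout is connected, with at most one unit per cell and five per cluster. Also $E\le M\le2E$ and $\sum_iw_i=E/3+1+2rQ\ge M/6$.*

*(2) The spectral gap is at least $1/(260L^2)$.*

*(3) The estimand takes one value $\tau_+$ whenever all rings have parity $+1$, and one value $\tau_-$ whenever all have parity $-1$. These satisfy $\tau_+-\tau_-\ge re^{-r}/(16\ell)$.*

**Proof:** (1) The layout is bipartite because $L$ is even, and it is simple and connected by construction. Anchors have five units and other clusters have at most three. The core has $2E/3$ clusters. Each device adds $4\ell$ units and $4\ell-2r$ clusters. Since cells have one unit, $\sum_iw_i=\operatorname{tr}\Pi=M-\operatorname{rank}Z$. The rank is the number of clusters minus one, which gives the formula.

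(2) For a function $f$ on clusters, let $\mathcal E(f)=\sum_i(f_{g(i)}-f_{h(i)})^2$, and let $\bar f$ be the mean of $f$ over the core. By (F4),
$$
\sum_{v\in\text{core}}(f_v-\bar f)^2\le(3-2\sqrt2)^{-1}\mathcal E_{\text{core}}(f)\le6\,\mathcal E_{\text{core}}(f),
$$
where a subscript on $\mathcal E$ restricts the sum to the indicated units.

To the anchor $o$ attached at position $mL$, assign the interior clusters of its two spokes and the ring clusters at positions $mL,\dots,mL+L-1$. There are at most $4L$ of them. Each is joined to $o$ by a path of at most $2L$ units within this set, and different anchors use disjoint units. By Cauchy–Schwarz, the clusters assigned to $o$ contribute at most $16L^2\mathcal E_o(f)+8L(f_o-\bar f)^2$ to $\sum_v(f_v-\bar f)^2$. Hence
$$
\sum_vM_v(f_v-\bar f)^2\le5\max\{16L^2,\,6(8L+1)\}\,\mathcal E(f)\le130L^2\mathcal E(f).
$$
The normalized Laplacian therefore has gap at least $1/(130L^2)$. It equals $D^{-1/2}Z'ZD^{-1/2}$ after changing signs on the $H$ clusters, so its nonzero eigenvalues are those of $ZD^{-1}Z'=2K$.

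(3) The numerator of (1) is $\operatorname{tr}(J\Pi)$, where $J$ is the diagonal indicator of ring units. The range of $\Pi$ is the space $\mathcal K$ of vectors that sum to zero in every cluster.

Exchanging $b=+1$ and $b=-1$ throughout one device, spokes included, is an automorphism of the layout. These automorphisms act on disjoint sets of units. Thus $\mathcal K$ is the orthogonal sum of its subspace of vectors fixed by all of them and, for each device, its subspace of vectors that are supported on that device and change sign under the exchange. A vector of the first kind takes the same value on both units of a link, so the first subspace does not depend on the signs.

A vector of the second kind takes values $b\,x_j$ on the ring units $(j,b)$. The ring units of cluster $\langle j,b\rangle$ then sum to $b(x_j+\varepsilon_{j-1}x_{j-1})$. At positions without spokes this forces $x_j=-\varepsilon_{j-1}x_{j-1}$, so the ring values are determined by $u_m=x_{mL}$, $m\in\mathbb Z/r\mathbb Z$. Define the signed cyclic shift $W$ by
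$$
(Wu)_{m+1}=u_m\prod_{j=mL}^{mL+L-1}\varepsilon_j .
$$
Since $L$ is even, the ring units of $\langle mL,b\rangle$ sum to $b(u-Wu)_m$. The first unit of the spoke must carry the negative of this value, and values then alternate in sign along the spoke. At the anchor, the two spokes cancel automatically.

The subspace is therefore parametrized by an unrestricted $u\in\mathbb R^r$. The squared norm on the ring is $2L\|u\|^2$, and the total squared norm is $2L(\|u\|^2+\|u-Wu\|^2)$. Its contribution to $\operatorname{tr}(J\Pi)$ is thus $\operatorname{tr}(3I-W-W')^{-1}$.

The matrix $W$ is orthogonal. It satisfies $W^r=\pm I$ according to the parity, and $\operatorname{tr}W^j=0$ unless $r$ divides $j$. With $\zeta=(3-\sqrt5)/2>e^{-1}$, the Poisson kernel gives $(3-2\cos\theta)^{-1}=5^{-1/2}\sum_{j\in\mathbb Z}\zeta^{|j|}e^{\mathrm ij\theta}$. The contribution of a device is therefore
$$
\frac r{\sqrt5}\sum_{j\in\mathbb Z}(\pm1)^j\zeta^{r|j|}.
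$$
The two values differ by at least $4r\zeta^r/\sqrt5\ge re^{-r}$. Since $Q\ge E/(8\ell)$, and $\sum_iw_i\le2E$ does not depend on the signs, the claim follows. ∎

**Proof of Theorem 2.1:** Let $\delta=(1-\underline\rho)^2$ and $\ell_0=(2/\delta)\log(10n)$. Choose a core with $5n\le E<10n$. Let $L$ be the largest even integer not exceeding $\min\{\ell_0/3,(260\gamma)^{-1/2}\}$, and let $r=\lceil\ell_0/L\rceil$.

For large $n$ and $\gamma\le1/1040$, this minimum is at least 2, so $L$ is at least half of it. It follows that
$$
\ell_0\le\ell\le\tfrac43\ell_0,\qquad 3\le r\le7+33\,\ell_0\sqrt\gamma,
$$
and $E\ge4\ell$ for large $n$. By Lemma C.2, every choice of signs gives a population in $\mathcal P(n,\gamma)$ with the stated restrictions, and
$$
\Delta:=\tau_+-\tau_-\ge\frac{9\,e^{-7-33\ell_0\sqrt\gamma}}{64\,\ell_0}. \tag{C.3}
$$

Define two priors. Under prior $\pm$, the sign vectors of the rings are independent and uniform among those with parity $\pm1$. All labels, cluster sizes and potential outcomes are fixed. Let $\mathbb P_\pm$ be the resulting laws of the data, including the extra information listed in the theorem.

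Call link $j$ *hidden* if both of its unit coins are zero, or if both cluster coins at position $j$ are zero. This event does not involve the signs, and neither unit of a hidden link is sampled. Using only the type of coin whose probability is $\underline\rho$, each ring has $\ell/2$ independent chances of a hidden link, each of probability $\delta$. The probability that some ring has no hidden link is at most
$$
Qe^{-\delta\ell/2}\le Q/(10n)\le1/4.
$$

Condition on all sampling coins and assignment variables, and suppose that every ring has a hidden link. The data are then a function of the signs other than that of the first hidden link in each ring. Under either prior these remaining signs are independent and uniform. Hence the total variation distance between $\mathbb P_+$ and $\mathbb P_-$ is at most $1/4$.

For any estimator, it follows that $\mathbb E_+|\tilde\tau-\tau_+|+\mathbb E_-|\tilde\tau-\tau_-|\ge3\Delta/4$, so the worst-case risk is at least $3\Delta/8$. An interval with coverage at least $3/4$ contains both $\tau_+$ and $\tau_-$ with $\mathbb P_+$-probability at least $1/4$, so its worst-case expected length is at least $\Delta/4$. Both claims now follow from (C.3). ∎

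### C.2 Proofs for Section 3

**Proof of Proposition 3.1:** Since $2K=ZD^{-1}Z'$, we have $P^\alpha=2K(2K+\alpha I)^{-1}\le P$ in the matrix sense, which gives the first inequality. For the second, multiply by $M$. Both sides are then additive over connected components, so assume the layout is connected.

Form a network whose vertices are clusters and whose edges are nonempty cells, with conductances $m_c$. After changing signs on the $H$ clusters, its Laplacian is $Z'Z$. Let $\mathcal T$ be its random spanning tree. Next add a vertex joined to each $v$ with conductance $\alpha M_v$. Let $\mathcal F$ be the set of original edges in the random spanning tree of this larger network. Grounding the new vertex gives the reduced Laplacian $Z'Z+\alpha D$, up to the same signs. By (F2), for $i\in c$,
$$
\mathbb P(c\in\mathcal T)=m_cP_{ii},\qquad\mathbb P(c\in\mathcal F)=m_cP^\alpha_{ii}.
$$
By (F3) we may take $\mathcal F\subset\mathcal T$. Therefore
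$$
\sum_im_{c(i)}(P_{ii}-P_{ii}^\alpha)=\mathbb E\sum_{c\in\mathcal T\setminus\mathcal F}m_c. \tag{C.4}
$$

For a set $V$ of clusters, let $\operatorname{vol}(V)=\sum_{v\in V}M_v$. Each component of $\mathcal F$ is attached to the new vertex by exactly one edge. Thus, for any spanning forest $F$,
$$
\mathbb P(\mathcal F=F)\ \propto\ \prod_{c\in F}m_c\prod_{\text{components }V\text{ of }F}\alpha\operatorname{vol}(V).
$$
Let $\partial F$ be the set of edges joining two different components of $F$. If $c\in\partial F$ joins $V$ and $V'$, define
$$
\nu(c,F)=\frac{\operatorname{vol}(V)\operatorname{vol}(V')}{\operatorname{vol}(V)+\operatorname{vol}(V')}.
$$
Then $\mathbb P(\mathcal F=F\cup\{c\})=\mathbb P(\mathcal F=F)\,m_c/(\alpha\nu(c,F))$. The map $(F,c)\mapsto(F\cup\{c\},c)$ is a bijection onto forests with a marked edge, so
$$
\mathbb E\sum_{c\in\partial\mathcal F}\frac{m_c^2}{\nu(c,\mathcal F)}=\alpha\,\mathbb E\sum_{c\in\mathcal F}m_c\le\alpha M. \tag{C.5}
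$$

The edges of $\mathcal T\setminus\mathcal F$ lie in $\partial\mathcal F$ and form a tree on the components of $\mathcal F$. Root this tree and assign each edge to its endpoint farther from the root. Distinct edges receive distinct components, and $\nu(c,\mathcal F)$ is at most the volume of the assigned component. Hence
$$
\sum_{c\in\mathcal T\setminus\mathcal F}\nu(c,\mathcal F)\le\sum_vM_v=2M. \tag{C.6}
$$
By Cauchy–Schwarz, (C.5) and (C.6) bound (C.4) by $\sqrt{\alpha M\cdot2M}$. ∎

**Lemma C.3.** *Let $k\ge1$ and $\gamma\in[0,1]$. The absolute coefficients of $p$ sum to at most $60^k$. If every nonzero eigenvalue of $K$ is at least $\gamma$, then*
$$
\big|\mathbb E[X'p(K)Y]-\mathbb E[X'\Pi Y]\big|\le5Me^{-k\sqrt\gamma}/k.
$$

**Proof:** The polynomials $T_k(1-2\lambda)$ and $T_k(1+2\gamma-2\lambda)$ have only positive roots. Their absolute coefficients therefore sum to their values at $\lambda=-1$, which are at most $T_k(3)\le6^k$ and $T_k(5)\le10^k$. The first claim follows.

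With $\lambda=\sin^2\theta$, the first factor in (2) is $\sin^2(k\theta)/(k^2\sin^2\theta)$, which lies between 0 and $2/(1+k^2\lambda)$. Also $T_k(1+2\gamma)\ge\frac12(1+2\sqrt\gamma)^k\ge\frac12e^{k\sqrt\gamma}$. Hence
$$
|p(\lambda)|\le\frac{4e^{-k\sqrt\gamma}}{1+k^2\lambda}\qquad\text{for }\lambda\in[\gamma,1]. \tag{C.7}
$$

Let $\Psi=p(K)-\Pi$ and $\alpha=2/k^2$. Both $\Psi$ and $P-P^\alpha$ vanish on the null space of $K$. On an eigenvector with eigenvalue $\lambda>0$, they act by $p(\lambda)$ and $1/(1+k^2\lambda)$. By (C.7), $\pm\Psi\le4e^{-k\sqrt\gamma}(P-P^\alpha)$ in the matrix sense.

The columns of $\Psi$ lie in the span of $Z$, so they are constant within cells. By (C.1) and Proposition 3.1,
$$
|\mathbb E[\xi'\Psi Y]|=\sigma^2\Big|\sum_j\tau_jm_{c(j)}\Psi_{jj}\Big|\le\frac18\cdot4e^{-k\sqrt\gamma}\cdot\frac{2M}k=\frac{Me^{-k\sqrt\gamma}}k.
$$
For the remaining part of $X$, (C.7) gives
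$$
\|\Psi ZD^{-1/2}\|\le\max_{\lambda\in[\gamma,1]}\sqrt{2\lambda}\,|p(\lambda)|\le2\sqrt2\,e^{-k\sqrt\gamma}/k.
$$
Since $\|D^{1/2}\vartheta\|\le\sqrt{2M}$ and $\|Y\|\le\sqrt M$, we obtain $|\vartheta'Z'\Psi Y|\le4Me^{-k\sqrt\gamma}/k$. ∎

**Lemma C.4.** *Let $F_j(S)=M^{-1}X_S'K_S^jY_S$. There are $a>0$ and $C_0\ge1$, depending only on the sampling probabilities, such that whenever $\max_vM_v\le M/n$ and $q\ge1$,*
$$
\mathbb E\Big|\sum_{d=0}^q\omega_dF_j(S(s_d))-M^{-1}\mathbb E[X'K^jY]\Big|\le C_0^{j+1}n^{-a}\qquad\text{for all }j\ge0.
$$
*The same holds with $P_G$ in place of $K$.*

**Proof:** *Step 1: variance.* Extend $K_S$ by zeros to an $M\times M$ matrix. It is symmetric and nonnegative, with row sums at most one, so it does not increase the sup norm.

Adding a unit to a cluster with $m$ sampled units changes its averaging matrix by $(3m+1)/(m+1)\le3$ in the sum of absolute entries. By telescoping the power $K_S^j$, adding or removing one unit changes $MF_j$ by at most $3(j+1)$. Changing the sampling coin of cluster $v$ therefore changes $MF_j$ by at most $3(j+1)M_v$. Changing its assignment variable changes $MF_j$ by at most $3M_v$.

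We have $\sum_vM_v^2\le2M^2/n$ and $M\le M^2/n$. For any sampling probabilities, (F1) gives
$$
\mathbb V(F_j)\le\frac{9(j+1)^2}{4M^2}\Big(2\sum_vM_v^2+M\Big)\le\frac{16(j+1)^2}n. \tag{C.8}
$$

*Step 2: a bound at complex probabilities.* Write $\mathbb E_t$ for expectation when the sampling probabilities are $t=(t_g,t_h,t_u)$. It is a polynomial in $t$, so it is defined for complex $t$. Let $f_j(s)=\mathbb E_t[F_j]$ at $t_l=\rho_l^s$. This function is entire, and $f_j(0)=M^{-1}\mathbb E[X'K^jY]$. We claim that
$$
|f_j(s)|\le(2/t_*)^{3(j+1)}\quad\text{whenever $s$ is within $2\eta$ of }[0,1]. \tag{C.9}
$$
For such $s$, (A.1) places each $t_l$ within $t_*^2/2$ of a real number $t_l^0\in[2t_*,1]$. In particular $|t_l|\le2$.

Expand $MF_j$ over walks $(i_0,v_1,i_1,\dots,v_j,i_j)$ in which cluster $v_m$ contains units $i_{m-1}$ and $i_m$. A walk contributes $X_{i_0}Y_{i_j}\chi(S)$, where
$$
\chi(S)=2^{-j}\prod_{m=1}^j|S\cap v_m|^{-1}
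$$
if all its units are sampled, and $\chi(S)=0$ otherwise. Summing $\chi(S)$ over all walks gives $|S|\le M$.

Fix a walk, and let $\mathcal J$ consist of its units and all their clusters, so $|\mathcal J|\le3(j+1)$. For $u\in(0,\infty)^j$, put $x_i=\exp(-\sum_{m:\,i\in v_m}u_m)$. Writing each reciprocal as $1/y=\int_0^\infty e^{-uy}du$ gives
$$
\mathbb E_t[\chi]=2^{-j}\Big(\prod_{\iota\in\mathcal J}t_\iota\Big)\int\Phi_t(u)\,du.
$$
Here $t_\iota$ is the probability of coin $\iota$, and $\Phi_t(u)$ is the $\mathbb E_t$-expectation of $\prod_{i\in S}x_i$ with the coins in $\mathcal J$ set to one.

A unit with $x_i\ne1$ has at least one cluster in $\mathcal J$. Hence $\Phi_t$ is a product of factors of three kinds:

- $x_i$, for each unit in $\mathcal J$;
- $1-t_u+t_ux_i$, for each other unit with both clusters in $\mathcal J$;
- $1-t_v+t_v\prod_{i\in v}(1-t_u+t_ux_i)$, for each cluster $v\notin\mathcal J$.

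For $x\in[0,1]$, the number $z=1-t_u+t_ux$ satisfies
$$
|z|\le1-(t_u^0-t_*^2/2)(1-x)\le1-t_*(1-x).
$$
It also satisfies $|1-z|\le2(1-x)$, and therefore
$$
|1-z|\le(2/t_*)(1-|z|). \tag{C.10}
$$
Property (C.10) is preserved under products, because $|1-zz'|\le|1-z|+|z||1-z'|$. For any $z$ with this property,
$$
|1-t_v+t_vz|\le1-t_v^0(1-|z|)+\tfrac12t_*^2|1-z|\le1-t_*+t_*|z|.
$$
So the modulus of every factor is at most its value when all three probabilities equal $t_*$. Consequently $|\mathbb E_t[\chi]|\le(2/t_*)^{3(j+1)}\mathbb E_{t_*}[\chi]$. Summing over walks and using $|\mathbb E[X_{i_0}Y_{i_j}]|\le1$ proves (C.9).

*Step 3: extrapolation.* The function $f_j\circ\phi$ is analytic on a neighborhood of the closed unit disc, and (C.9) bounds it on the disc. Hermite's remainder formula gives
$$
f_j(0)-\sum_d\omega_df_j(s_d)=\frac1{2\pi\mathrm i}\oint_{|z|=1}\frac{f_j(\phi(z))}{z-z_*}\prod_{d=0}^q\frac{z_*-z_d}{z-z_d}\,dz.
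$$
Each ratio in the product has modulus at most $\theta_0:=(1-2\beta)/(1-\beta)<1$. The weights satisfy
$$
\sum_d|\omega_d|\le\sum_{d=0}^q\frac{(2q/\beta)^q}{d!\,(q-d)!}\le(4e/\beta)^q\le n^{1/4}.
$$
Together with (C.8), the error in the lemma is at most
$$
4(j+1)n^{-1/4}+\frac{(2/t_*)^{3(j+1)}}{1-z_*}\,\theta_0^{q+1}.
$$
The definition of $q$ gives the result with $a=\min\{1/4,\ \log(1/\theta_0)/(4\log(4e/\beta))\}$. For $P_G$, restrict the walks to $G$ clusters and omit the factor $2^{-j}$. ∎

**Proof of Theorem 3.1:** Since $p$ has degree $2k-1$, Lemmas C.3 and C.4 give
$$
M^{-1}\,\mathbb E\big|\hat N(Y)-\mathbb E[X'\Pi Y]\big|\le(60C_0^2)^kn^{-a}+5e^{-k\sqrt\gamma}/k.
$$
Take $a_2=a/\log(60e^2C_0^2)$. With $k=\lfloor a_2\log n\rfloor$, the first term is at most $e^{-2k}\le e^{-k\sqrt\gamma}/k$. The total is thus at most a constant times $n^{-a_2\sqrt\gamma}/\log n$. The same bound holds for $\hat N(X)$. Since $\mathbb E[X'\Pi X]\ge\sigma^2\underline wM$, (C.2) completes the proof. ∎

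### C.3 Proofs for Section 4

**Proof of Proposition 4.1:** Independence of the assignment variables gives
$$
\mathbb E[X'(I-P_G)Y]=\mu_A\mu_B(1-\mu_B)\sum_i\big(1-m_{c(i)}/M_{g(i)}\big)\tau_i.
$$
Because $P\ge P_G$ in the matrix sense, $1-m_{c(i)}/M_{g(i)}\ge w_i$. The denominator $\mathbb E[X'(I-P_G)X]$ is therefore at least a constant times $M$ on $\mathcal P(n,0)$. Apply Lemma C.4 with $P_G$ and $j=0,1$ to the numerator and the denominator, and then apply (C.2). ∎

**Proof of Proposition 4.2:** Take a single double ring without spokes or core, with $\ell\to\infty$ through multiples of six. Let $\varepsilon_j=1$ for $j\ne\ell-1$. The two populations differ only in $\varepsilon_{\ell-1}$.

Give $\langle j,+1\rangle$ assignment probability $3/4$ when $j\equiv0,1\pmod6$, and give all other clusters probability $1/2$. Let both potential outcomes equal $(-1)^j/96$ for unit $(j,-1)$ and zero for unit $(j,+1)$.

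Let $u_b$ be the vector equal to $(-1)^j$ on the units $(j,b)$ and zero elsewhere. Over one period, apart from the last link, the alternating sum of $\mathbb E[X_{(j,+1)}]$ is
$$
\tfrac9{16}-\tfrac38+\tfrac14-\tfrac14+\tfrac14-\tfrac38=\tfrac1{16}.
$$
By Chebyshev's inequality, $u_+'X/\ell\to1/96$ and $u_-'X/\ell\to0$ in probability. Also $u_+'Y=0$ and $u_-'Y/\ell=1/96$.

If $\varepsilon_{\ell-1}=1$, then $\Pi=(u_+u_+'+u_-u_-')/\ell$, and the census coefficient converges to 0. If $\varepsilon_{\ell-1}=-1$, then $\Pi=(u_++u_-)(u_++u_-)'/(2\ell)$, and it converges to 1. In both cases $X'\Pi X/M$ has a positive limit.

Use the same coins and assignment variables in both populations. With probability at least $(1-\underline\rho)^2$, the coins exclude both units of link $\ell-1$ in both populations, and the two data sets coincide. No estimator can then converge to 0 along one sequence and to 1 along the other. ∎
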